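# The Minimax Delay for Intermittent Signals With $K$ Episodes, With Application to Vision Based Aircraft Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—An intermittent anomaly may be missed several times before it is caught. We determine how many anomalous measurements the best detector lets pass, in the worst case, when the anomaly has at most $K$ episodes and the mean time to false alarm is at least $\gamma$. Episodes may begin and end in response to past measurements, which extends Lorden's criterion. Measurements are independent outside episodes, and within them follow a fixed, irreducible, finite hidden Markov model of a moving target. For bounded likelihood ratios, uniformly over $1\le K\le\sqrt\gamma$, the minimax delay is
$$\frac{K\ell-(K-1)\log(1+\ell)}{I}+O(K),\qquad \ell=\log\frac{\gamma}{K^2},$$
where $I$ is the Kullback–Leibler rate. The leading term holds whenever the likelihood ratio has finite variance, and the second term remains asymptotically sharp in Gaussian noise. A randomised bank of filters attains the bound. One deterministic bank attains the leading term without knowing $K$. For two-state signals whose episodes are scheduled in advance, with $K^2/\gamma\to0$ and a finite moment of order above two, we obtain a different first-order law involving Rényi divergences.

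**Index Terms**—Change detection, minimax quickest detection, intermittent signals, filtering, sense and avoid.

## I. Introduction

Faults, intrusions and distant aircraft often show themselves in separate episodes. James, Ford and Molloy [1] formulated intermittent signal detection (ISD) for this situation. They charged the detector for the *occupation time* of the anomalous state before the alarm, and proved that a posterior threshold is Bayes optimal for a two-state Markov signal with known switching probabilities. This leaves open how large the delay must be at a given false alarm level, and what can be guaranteed when the switching law is unknown.

For a permanent change both questions have classical answers. Lorden [2] showed that the minimax delay is asymptotic to $I^{-1}\log\gamma$, and Moustakides [3] showed that the CUSUM rule attains it exactly. Ritov [4] interpreted the criterion as a game in which the change time depends on past data. Asymptotic theory for hidden Markov models (HMMs) is developed in [5], [6].

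Later work treats a change of finite duration [7], [8], or a permanent anomaly that moves between sensors [9]. These formulations have one episode. Security studies measure the damage done before an alarm [10], and [11] analyses an adversary who chooses a weak stationary change. Many short signals have been studied offline [12]–[14]. To our knowledge, the minimax occupation time has not been determined for any finite $K\ge2$.

Two new effects appear. Informally, background noise imitates an episode of likelihood ratio $t$ about once every $t$ frames. Hence $K$ real episodes are hidden by the fluctuations of $\gamma/t$ imitations until $t\approx\gamma/K^2$. This gives the leading term. Next, an alarm forfeits all remaining episodes, so even an alarm probability of order $1/\ell$ is costly to the anomaly. The detector can therefore act at a level $\ell$ times lower in every episode except the last. This gives the second term.

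This paper makes three contributions:

i) Upper and lower bounds on the minimax delay for all $K\le\sqrt\gamma$. They agree up to a constant per episode when likelihood ratios are bounded (Theorem 1).

ii) Filter banks that attain the upper bound for known $K$, and its leading term for unknown $K$ (Theorems 1 and 2).

iii) The first-order minimax delay for two-state signals with schedules fixed in advance and $K=o(\sqrt\gamma)$ (Theorem 3).

Section II gives the model. Section III states the main theorem and constructs the rules, and Section IV proves the lower bound. Section V treats fixed schedules. Section VI specialises the results to aircraft detection.

## II. Problem Formulation

At each time $k\ge1$ we observe a frame $y_k=(y_k^1,\dots,y_k^N)$. A *schedule* $x_k\in\{0,1\}$ says whether frame $k$ is anomalous, and an *episode* is a maximal run of ones.

In an anomalous frame the target occupies a pixel $Z_k$. At the start of each episode $Z_k$ is drawn afresh from the uniform law $\nu$. It then moves according to an irreducible column-stochastic matrix $A$. Given the positions, pixels are independent, with density $f^1$ if occupied and $f^0$ otherwise. The case $N=1$ is the two-state measurement model of [1].

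We assume that $f^0\ne f^1$ are mutually absolutely continuous, and that $L=f^1/f^0$ has finite variance $\chi^2$ under $f^0$. Norms $\|L\|_p$ are taken under $f^0$.

Let $\mathcal F_k$ be generated by the frames and the detector's independent random numbers up to time $k$. A rule is a stopping time $\tau\ge1$. A schedule may be any process with $x_k$ measurable with respect to $\mathcal F_{k-1}$. We write $\mathbb E^x$ for expectation under schedule $x$, $\mathbb E_\infty$ when there is no anomaly, and $\mathbb E_k$ when one unending episode starts at frame $k+1$.

The worst-case delay is
$$D_K(\tau)=\sup_{n\ge0}\ \sup_x\ \operatorname{ess\,sup}\ \mathbb E^x\Big[\sum_{k=n+1}^{\tau}x_k\ \Big|\ \mathcal F_n\Big],\tag{1}$$
where $x$ vanishes up to time $n$ and has at most $K$ episodes. We seek
$$D_K^*(\gamma)=\inf\{D_K(\tau):\mathbb E_\infty\tau\ge\gamma\}.$$
For $K=1$ this is Lorden's problem. The delay is an occupation time, as in [1]. Unlike [1], we control false alarms through the mean run length, so an alarm between two episodes counts as a detection.

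Put $L_k=(L(y^i_k))_{i\le N}$ and $B_k=\operatorname{diag}(L_k)$. For a nonnegative vector $v$, let $|v|$ be the sum of its entries. The likelihood ratio of an episode covering frames $k+1,\dots,j$ is
$$\Lambda_{k,j}=|B_jAB_{j-1}\cdots AB_{k+1}\nu|,\qquad\Lambda_{k,k}=1 .$$
Let $I=\lim_m m^{-1}\mathbb E_0\log\Lambda_{0,m}$. For $N=1$ this is the Kullback–Leibler divergence of $f^1$ from $f^0$.

Throughout, $\ell=\log(\gamma/K^2)$. Positive constants $c,C,\ell_0$ depend only on $f^0,f^1,N,A$ and the exponent $p$ below, never on $K$ or $\gamma$.

## III. Intermittent Signal Detection: Minimax Stopping Time

In this section we record some likelihood ratio estimates, state the main theorem, and build its rule from HMM filters.

### A. Likelihood Ratio Estimates

Let $u(z)=z-\log(1+z)$. This function is convex, and $u(z)\ge\min(z^2,|z|)/4$ for $z>-1$.

**Lemma 1.** The limit $I$ exists and is positive. Moreover:

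(a) For every bounded stopping time $\sigma\ge k$,
$$\big|\mathbb E_k[\log\Lambda_{k,\sigma}-I(\sigma-k)\mid\mathcal F_k]\big|\le C.$$

(b) If $v\ge0$ and $|v|\le1$, then $\mathbb E_\infty u(\langle v,L_1-\mathbf 1\rangle)\ge c|v|^2$.

(c) Let $M_0=1$ and $M_{j+1}-M_j=\langle v_j,L_{j+1}-\mathbf 1\rangle$, where $v_j\ge0$ is $\mathcal F_j$-measurable and $|v_j|\le M_j$. Then for all $s>0$,
$$\sum_j\mathbb E_\infty[|v_j|^2;\,M_j\le s]\le Cs.$$

*Proof.* See the appendix. ∎

### B. The Minimax Delay

**Theorem 1.** Suppose $\|L\|_p<\infty$ for some $p\in[2,\infty]$. Let $\beta=p/(p-1)$, with $\beta=1$ if $p=\infty$. For all $\gamma\ge1$ and all integers $1\le K\le\sqrt\gamma$,
$$\frac{K\ell-\beta(K-1)\log(1+\ell)}{I}-CK\ \le\ D_K^*(\gamma)\ \le\ \frac{K\ell-(K-1)\log(1+\ell)}{I}+CK .\tag{2}$$

At $K=1$ we recover the classical value $I^{-1}\log\gamma+O(1)$. The upper bound is proved in Section III-D and the lower bound in Section IV.

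In both proofs we may assume $\ell\ge\ell_0$. For smaller $\ell$ the lower bound is trivial after enlarging $C$, and the upper bound follows by increasing $\gamma$ to $K^2e^{\ell_0}$.

### C. HMM Filter

Fix $\rho\in(0,1/4]$. Starting from $\pi_1=\rho\nu$, define
$$\Gamma_k=1+\langle\pi_k,L_k-\mathbf 1\rangle,\qquad \pi_{k+1}=\rho\nu+(1-2\rho)\,AB_k\pi_k/\Gamma_k .\tag{3}$$
For $N=1$ this is the prediction form of the filter in [1], with both switching probabilities equal to $\rho$. Here $\rho$ is only a design parameter. Since $\Gamma_k=1-|\pi_k|+|B_k\pi_k|$, we always have $\pi_k\ge\rho\nu$ and $|\pi_k|\le1-\rho$.

We accumulate a bounded version of $\Gamma_k-1$. Let $g=\min(L,1)-\mathbb E_\infty\min(L,1)$ and $g_k=(g(y^i_k))_{i\le N}$. Then $|g|\le1$, and $g$ has mean zero under $f^0$ and a positive mean $\bar g$ under $f^1$. Set
$$R_0=0,\qquad R_k=\big(R_{k-1}+\langle\pi_k,g_k\rangle\big)^+ .\tag{4}$$
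Whenever $R_k\ge h$ we record a *strike* and reset $R_k$ to zero. The filter is not reset. We call this a $(\rho,h)$-unit.

**Lemma 2.**

(a) If $S$ counts the strikes up to a bounded stopping time $\sigma$, then $\mathbb E_\infty S\le C_1\rho\,h^{-2}\,\mathbb E_\infty\sigma$.

(b) Let $\sigma'\le\sigma$ be bounded stopping times, with $\sigma'=0$ or $x_{\sigma'}=0$. Suppose $(\sigma',\sigma]$ meets at most $j$ episodes. Let $O$ and $S$ count its anomalous frames and its strikes. Then, conditionally on $\mathcal F_{\sigma'}$,
$$I\,\mathbb E^xO\le j\big(\log(1/\rho)+C\big)+C(h+1)(1+\mathbb E^xS).$$

*Proof.* (a) From (3),
$$1-|\pi_{k+1}|=\rho+(1-2\rho)\frac{1-|\pi_k|}{\Gamma_k}\ge(1-\rho)\frac{1-|\pi_k|}{\Gamma_k}.$$
Telescoping gives $-\sum_{k\le\sigma}\log\Gamma_k\le2\rho\sigma$. As $\Gamma_k-1$ has conditional mean zero, Lemma 1(b) yields
$$c\,\mathbb E_\infty\sum_{k\le\sigma}|\pi_k|^2\le2\rho\,\mathbb E_\infty\sigma.$$
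Each update (4) increases $R^2$ by at most $|\pi_k|^2$ in conditional mean, and each reset removes at least $h^2$. This proves (a).

(b) Let $G=\mathbb E^x\sum_{\sigma'<k\le\sigma}x_k\pi_k^{Z_k}$. Given the past and the current position, $\langle\pi_k,g_k\rangle$ has mean $\bar g\,x_k\pi_k^{Z_k}$. These increments sum to at most $(h+1)(1+S)$, so
$$\bar g\,G\le(h+1)(1+\mathbb E^xS).\tag{5}$$

Consider an episode, cut off at $\sigma$, that covers frames $k+1,\dots,m$. Iterating (3) from $\pi_{k+1}\ge\rho\nu$ and using $|B_m\pi_m|\le\Gamma_m$ gives
$$\prod_{i=k+1}^m\Gamma_i\ge\rho(1-2\rho)^{m-k}\Lambda_{k,m}.$$
This is the fixed-share comparison of [15]. It implies
$$\log\Lambda_{k,m}\le\log(1/\rho)+\sum_{i=k+1}^m(\Gamma_i-1+4\rho).$$
In an anomalous frame, $\Gamma_i-1$ has conditional mean $\chi^2\pi_i^{Z_i}$, and $\rho\le N\pi_i^{Z_i}$. Both $k$ and $m$ are stopping times, so Lemma 1(a) applies to each episode. Summing over episodes,
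$$I\,\mathbb E^xO\le j(\log(1/\rho)+C)+(\chi^2+4N)G.$$
Now use (5). ∎

### D. The Filter Bank

Run several $(\rho_i,h_i)$-units in parallel. At each strike of unit $i$, toss an independent coin and raise the alarm with probability $\varepsilon_i$. By Lemma 2(a),
$$\mathbb P_\infty(\tau\le T)\le\mathbb E_\infty(\tau\wedge T)\sum_iC_1\varepsilon_i\rho_ih_i^{-2}.$$
Letting $T\to\infty$ shows that
$$\sum_iC_1\varepsilon_i\rho_ih_i^{-2}\le1/\gamma\quad\Longrightarrow\quad\mathbb E_\infty\tau\ge\gamma.\tag{6}$$

*Proof of the upper bound in Theorem 1.* Let $r=\lceil\log_2K\rceil$. For $0\le i\le r$ put
$$h_i=K2^{-i},\qquad j_i=\lceil h_i\rceil,\qquad\rho_i=\frac{8^{-i}e^{-\ell}}{2C_1\varepsilon_i}.$$
Take $\varepsilon_r=1$, and $\varepsilon_i=b/\ell$ for $i<r$, with a constant $b$ chosen below. Then (6) holds. For $\ell\ge\ell_0$ we also have $\varepsilon_i\le1$, $\rho_i\le1/4$ and $\log(1/\rho_i)\ge\ell/2$.

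Fix a schedule and a starting time in (1). We work up to $\tau\wedge T$, with bounds independent of $T$. Divide time into stages. Stage $i<r$ contains the next $j_i-j_{i+1}$ episodes and ends at the first normal frame after them. Stage $r$ contains the last episode, since $j_r=1$. All stages are cut off at $\tau\wedge T$.

We construct numbers $d_i\ge j_i\ell/(2I)$ that bound the conditional expected occupation time from the start of stage $i$ onwards.

Unit $r$ strikes at most once up to the alarm. Lemma 2(b) therefore allows $d_r=I^{-1}\log(1/\rho_r)+C$.

For $i<r$, let $P$ be the conditional probability that unit $i$ raises the alarm in stage $i$. Its expected number of strikes in that stage is $P/\varepsilon_i$. By Lemma 2(b), the remaining expected occupation time is at most
$$\frac{j_i-j_{i+1}}{I}\log\frac1{\rho_i}+C_2j_i\Big(1+\frac{P\ell}{b}\Big)+(1-P)d_{i+1},$$
where $C_2$ does not depend on $b$.

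Choose $b=4IC_2$. Since $d_{i+1}\ge j_{i+1}\ell/(2I)\ge j_i\ell/(4I)$, the terms containing $P$ have a nonpositive sum. We may thus take
$$d_i=d_{i+1}+\frac{j_i-j_{i+1}}{I}\log\frac1{\rho_i}+C_2j_i,$$
which preserves $d_i\ge j_i\ell/(2I)$.

Finally, $\log(1/\rho_i)\le\ell-\log\ell+C(i+1)$ for $i<r$, and $\log(1/\rho_r)\le\ell+C(r+1)$. Since $\sum_i(i+1)j_i\le CK$,
$$D_K(\tau)\le d_0\le\frac{K\ell-(K-1)\log\ell}{I}+CK.\qquad∎$$

### E. Unknown Number of Episodes

**Theorem 2.** For each $\gamma\ge1$ there is a non-randomised bank of $O(1+\log\gamma)$ units with $\mathbb E_\infty\tau\ge\gamma$ such that, simultaneously for all $1\le K\le\sqrt\gamma$,
$$D_K(\tau)\le\frac KI\big(\ell+2\log(2+\ell)\big)+CK .$$

*Proof.* For $1\le i\le\lceil\log\gamma+2\log(2+\log\gamma)\rceil$, take
$$\rho_i=e^{-i-1},\qquad h_i^2=C_1\rho_i\gamma\,i(i+1),\qquad\varepsilon_i=1.$$
Then (6) holds. Given $K$, the unit $i=\lceil\ell+2\log(2+\ell)\rceil$ has $h_i\le CK$ and strikes at most once up to $\tau$. Apply Lemma 2(b) to it. ∎

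By Theorem 1, this one rule is first-order minimax whenever $K^2/\gamma\to0$. The classical rule does not have this property.

**Remark 1.** Let $N=1$ and $K=\lfloor\gamma^\kappa\rfloor$ with $0<\kappa<1/2$. The CUSUM rule stops when $U_k=\max(U_{k-1},1)L_k$ reaches $\gamma$. Its delay is at least $(1-\kappa-o(1))K\log\gamma/I$, whereas the minimax coefficient is $1-2\kappa$.

To see this, put $t=\gamma/(K\log^2\gamma)$ and $m=\lfloor(1-\eta)I^{-1}\log t\rfloor$, with $\eta>0$ small. Start an episode whenever $U\le1$ after a normal frame. End it after $m$ frames or when $U\ge t$, whichever comes first. By the law of large numbers it lasts $m$ frames with probability $1-o(1)$.

The value of $U$ at the end of the episode has mean at most $tm(1+\chi^2)$. Afterwards $U$ is a martingale until it falls to $1$ or below. By the maximal inequality, each episode causes an alarm with probability $O(tm/\gamma)=o(1/K)$. Hence the expected occupation time is $(1-o(1))Km$. Now let $\eta\to0$.

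## IV. Performance Lower Bound

In this section we first show that one episode, started at a typical time, survives for about $I^{-1}\log\gamma$ frames. We then show that a rule violating the lower bound in (2) must raise false alarms too often.

### A. One Episode Started at a Typical Time

The next lemma bounds in mean square the shortfall of the stationary delay studied in [16].

**Lemma 3.** Let $\theta\ge1$ be a bounded stopping time with $\mathbb E_\infty\theta\le G$. Put $\delta_k=\mathbb E_k[(\theta-k)^+\mid\mathcal F_k]$. Then
$$\sum_{k\ge0}\mathbb E_\infty\Big[\big((I^{-1}\log G-\delta_k)^+\big)^2;\ \theta>k\Big]\le CG .$$

*Proof.* For $s>0$ let $\Xi_j=\sum_{k<j}\Lambda_{k,j}\mathbf 1\{\Lambda_{k,j}<s\}$. Every probability vector is entrywise at most $N\nu$. Hence $\Lambda_{k,j}\le N\Lambda_{k,k'}\Lambda_{k',j}$ for $k\le k'<j$.

Also $\Lambda\mathbf 1\{\Lambda<s\}\le\sqrt{s\Lambda}$. Therefore
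$$\Xi_j^2\le2\sqrt{Ns}\sum_{k\le k'<j}\Lambda_{k,k'}^{1/2}\,\Lambda_{k',j}^{3/2}\,\mathbf 1\{\Lambda_{k',j}<s\}.$$
Sum over $j\le\theta$ and relax the condition $j\le\theta$ to $k<\theta$. Disjoint blocks of frames are independent under $\mathbb P_\infty$, so
$$\mathbb E_\infty\Xi_\theta^2\le2\sqrt{Ns}\;G\sum_{d\ge0}\mathbb E_\infty\Lambda_{0,d}^{1/2}\ \sum_{i\ge1}\mathbb E_\infty[\Lambda_{0,i}^{3/2};\Lambda_{0,i}<s].$$

The one-step ratios of $\Lambda$ have the form $\langle\mu,L_j\rangle$, with $\mu$ a predictable probability vector. By compactness and strict concavity, $\sup_\mu\mathbb E_\infty\langle\mu,L_1\rangle^{1/2}<1$. So the first sum is finite.

For the second sum, apply Lemma 1(c) with $M_i=|v_i|=\Lambda_{0,i}$ on each interval $[2^{-l-1}s,2^{-l}s)$. This bounds it by $C\sum_{l\ge0}(2^{-l}s)^{1/2}\le C\sqrt s$.

Thus $\mathbb E_\infty\Xi_\theta^2\le CsG$. A change of measure gives
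$$\sum_k\mathbb P_k(\theta>k,\ \Lambda_{k,\theta}<s)=\mathbb E_\infty\Xi_\theta\le C\sqrt{sG}.$$
Taking $s=Ge^{-w}$ and integrating over $w>0$,
$$\sum_k\mathbb E_k\big[(\log^+(G/\Lambda_{k,\theta}))^2;\ \theta>k\big]\le CG.$$
On $\{\theta>k\}$, Lemma 1(a) gives $\log G-I\delta_k\le C+\mathbb E_k[\log^+(G/\Lambda_{k,\theta})\mid\mathcal F_k]$. Jensen's inequality and $\sum_k\mathbb P_\infty(\theta>k)\le G$ finish the proof. ∎

### B. Proof of the Lower Bound in Theorem 1

Replacing $\tau$ by a suitable $\tau\wedge T$ cannot increase its delay. So we may assume that $\tau$ is bounded and $\gamma/2\le\mathbb E_\infty\tau\le\gamma$. For $K=1$ the claim follows from Lemma 3 with $\theta=\tau$, because $\delta_k\le D_1(\tau)$. Let $K\ge2$.

**Step 1: shortfalls.** Suppose frame $k$ is normal, or $k=0$. Let $V^j_k$ be the largest conditional expected occupation time in $(k,\tau]$ obtainable with at most $j$ further episodes. It is attained by backward induction.

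We have $0\le V^j_k\le D_K(\tau)$ for $j\le K$, and $V^j_k=0$ for $k\ge\tau$. A schedule may always wait one frame, so $V^j$ is a $\mathbb P_\infty$-supermartingale.

For a constant $b\ge1$ chosen at the end, put
$$n=\Big\lfloor\frac{e^\ell}{b\,\ell^\beta}\Big\rfloor,\qquad\lambda=\frac{\log n}{I},\qquad c_j=\frac\ell I+(j-1)\lambda,\qquad H^j_k=(c_j-V^j_k)^+ .$$
For $\ell\ge\ell_0$ we have $n\ge2$. Also $\gamma/n\ge bK^2\ell^\beta$. Each $H^j$ is a $\mathbb P_\infty$-submartingale with values in $[0,j\ell/I]$. The constants $c,C,C_3,a$ in Steps 1–4 do not depend on $b$.

Lemma 3 with $G=\gamma$ gives
$$\sum_k\mathbb E_\infty[1+(H^1_k)^2;\ \tau>k]\le C\gamma.$$
Average this over residues modulo $n$. For some $k_0\in\{0,\dots,n-1\}$, the times $k_i=k_0+in$ then satisfy
$$\sum_{i\ge0}\mathbb E_\infty\big[(H^1_{k_{i+1}})^\beta;\ \tau>k_i\big]\le C_3\gamma/n .\tag{7}$$
Here we used $w^\beta\le1+w^2$ when $\tau>k_{i+1}$. The one segment containing $\tau$ contributes at most $(\ell/I)^\beta\le C\gamma/n$.

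Call the segment $(k_i,k_{i+1}]$ *good* if $\tau>k_i$ and
$$\mathbb P_\infty(\tau\le k_{i+1}\mid\mathcal F_{k_i})\le\tfrac14,\qquad\mathbb E_\infty[(H^1_{k_{i+1}})^\beta\mid\mathcal F_{k_i}]\le8C_3 .$$
The expected number of segments with $\tau>k_i$ is at least $\gamma/(2n)-1$. In expectation, at most $4$ of them fail the first condition. By (7), at most $\gamma/(8n)$ fail the second. Hence
$$\mathbb E_\infty\#\{\text{good segments}\}\ge\frac{3\gamma}{8n}-5 .\tag{8}$$

**Step 2: hiding an episode in a segment.** Condition on the past at the start of a good segment, and relabel the segment as $(0,n]$. Define
$$M_j=\frac1n\Big(\sum_{k<j}\Lambda_{k,j}+n-j\Big),\qquad\theta=\min\{j:M_j\ge2\}\wedge(n-1).$$
Draw $\zeta$ uniformly from $\{0,\dots,n-1\}$, and make frame $j$ anomalous exactly when $\zeta<j\le\theta$. For each value of $\zeta$ this is an admissible schedule, and frame $n$ is normal. Let $Q$ be the joint law of $\zeta$ and the data. Its data marginal has density $M_\theta$ with respect to $\mathbb P_\infty$.

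We claim that
$$\|M_\theta\|_p\le C.\tag{9}$$
For $p=\infty$ this holds because $M_\theta\le2\|L\|_\infty$. For finite $p$, note that $M$ has the form in Lemma 1(c). Before $\theta$ we have $|v_j|\le2$, so the next increment has conditional absolute $p$th moment at most $C|v_j|^2$. If $M_\theta>4$, then $M_\theta$ is at most twice the last increment. Lemma 1(c) with $s=2$ proves (9).

Let $\mathcal E=\{\zeta<\theta\wedge\tau\}$ be the event that the episode starts before the alarm. The maximal inequality gives $\mathbb P_\infty(\max_jM_j\ge2)\le1/2$. Since the segment is good,
$$Q(\mathcal E)=\frac1n\sum_{k<n}\mathbb P_\infty(\theta\wedge\tau>k)\ge\Big(1-\frac1n\Big)\frac14\ge\frac18.$$
Apply Lemma 3 conditionally to $\theta\wedge\tau$ with $G=n$. With the Cauchy–Schwarz inequality it gives
$$\mathbb E_Q(\theta\wedge\tau-\zeta)^+\ge\lambda Q(\mathcal E)-C.$$

After time $n$, continue optimally with the episodes that remain. For $2\le j\le K$ this shows
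$$V^j_0\ge\lambda Q(\mathcal E)-C+\mathbb E_Q[\mathbf 1_{\mathcal E}V_n^{j-1}+\mathbf 1_{\mathcal E^c}V^j_n].$$
Since $c_j-c_{j-1}=\lambda$, it follows that
$$H^j_0\le C+\mathbb E_Q[\mathbf 1_{\mathcal E}H^{j-1}_n+\mathbf 1_{\mathcal E^c}H^j_n].\tag{10}$$

**Step 3: a small delay forces fluctuations.** Suppose, for a contradiction, that $D_K(\tau)\le c_K-aK$, where $a$ is a large constant. Then $H^K_k\ge aK$ at all times. Put
$$q=1-1/K,\qquad W=\sum_{j=2}^Kq^{j-2}H^j,\qquad Y=1+W/K^2 .$$
The process $Y$ is a $\mathbb P_\infty$-submartingale with values in $[1,1+\ell/I]$. Since $q^{K-1}\ge1/e$,
$$\sum_{j=2}^Kq^{j-2}H^{j-1}=H^1+qW-q^{K-1}H^K\le H^1+qW-aK/e .$$
Multiply (10) by $q^{j-2}$, sum over $j$, and rearrange:
$$\mathbb E_Q\Big[\Big(1-\frac{\mathbf 1_{\mathcal E}}K\Big)(W_n-W_0)\Big]\ge Q(\mathcal E)\Big(\frac{W_0}K+\frac{aK}e\Big)-CK-\mathbb E_QH^1_n .$$

On a good segment, Hölder's inequality and (9) give $\mathbb E_QH^1_n\le C$. We can therefore fix $a$ so that the right side is at least $(W_0+K^2)/(8K)$. With $z=Y_n/Y_0-1$, this yields
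$$\mathbb E_\infty[M_\theta|z|]\ge\frac1{8K}.$$

Let $\Delta=\mathbb E_\infty\min(z^2,|z|^\beta)$. Split the last expectation at $|z|=1$ and apply Hölder's inequality to each part:
$$\frac1{8K}\le\|M_\theta\|_2\,\Delta^{1/2}+\|M_\theta\|_p\,\Delta^{1/\beta}.$$
As $\beta\le2$, we conclude that $\Delta\ge c/K^2$ on every good segment.

**Step 4: the total fluctuation is limited.** The function $\phi(y)=y^\beta-\log y$ is nonnegative, convex and nondecreasing on $[1,\infty)$. For $y\ge1$ and $z>-1$,
$$\phi(y(1+z))-\phi(y)-\phi'(y)yz=y^\beta\big[(1+z)^\beta-1-\beta z\big]+u(z)\ge c\min(z^2,|z|^\beta).$$
Indeed, $u(z)$ suffices when $|z|\le1$ or $\beta=1$. In the remaining case the bracket is at least $cz^\beta$.

So $\phi(Y_{k_i})$ is a submartingale, and its conditional mean increment on a good segment is at least $c/K^2$. Since $0\le\phi(Y)\le C\ell^\beta$, the expected number of good segments is at most $CK^2\ell^\beta$.

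By (8), that number is at least $\tfrac38bK^2\ell^\beta-5$. This is a contradiction once $b$ is large. Hence
$$D_K(\tau)>c_K-aK\ge\frac{K\ell-\beta(K-1)\log\ell}{I}-CK.\qquad∎$$

## V. Schedules Fixed in Advance

The schedules above end an episode when the evidence becomes strong. In this section we determine how much the detector gains if the anomaly cannot react to the data.

Let $N=1$. Define $D_K^\circ(\gamma)$ like $D_K^*(\gamma)$, but with only deterministic schedules in (1). Put $\Psi(s)=\log\mathbb E_\infty L^s$ and $I_s=\Psi(s)/(s-1)$. This Rényi divergence is nondecreasing in $s$ and tends to $I$ as $s\downarrow1$.

**Theorem 3.** Let $N=1$ and $\|L\|_p<\infty$ for some $p>2$. If $K=K(\gamma)\ge1$ and $K^2/\gamma\to0$, then
$$D^\circ_K(\gamma)\sim Km^*,\qquad m^*=\sup_{1<s\le2}\frac{\log\gamma-\frac s{s-1}\log K}{I_s}.\tag{11}$$

*Proof.* See the appendix. ∎

If $\log K=o(\log\gamma)$, then $m^*\sim I^{-1}\log\gamma$, and the two criteria agree to first order. They can differ when $K$ is a power of $\gamma$, as the next section shows.

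## VI. Application: Vision Based Aircraft Detection

In this section we apply the results to a pixel-sized aircraft that passes in and out of view. As in [1], it can emerge at any of $N$ pixels and then moves according to a transition patch. We require the patch matrix to be irreducible, for example through boundary wrapping. The image size is fixed and the pixel densities are known.

### A. Delay in Gaussian Noise

Take $f^0=\mathcal N(0,1)$ and $f^1=\mathcal N(\mu,1)$ with $\mu\ne0$. Every finite moment of $L$ exists, so $\beta$ in Theorem 1 can be taken arbitrarily close to $1$. For each fixed $K\ge2$,
$$D_K^*(\gamma)=\frac{K\log\gamma-(K-1+o(1))\log\log\gamma}{I}.$$
If pixel values are quantised to finitely many levels, and the two quantised laws differ, then $L$ is bounded. In that case the $o(1)\log\log\gamma$ term improves to $O(1)$.

### B. Comparison of Rules and Criteria

For $N=1$ we have $I_s=sI$. With $K=\lfloor\gamma^\kappa\rfloor$, the supremum in (11) is asymptotically attained at $s=\min\{2,(1-\sqrt\kappa)^{-1}\}$. Table I lists the resulting delays.

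**Table I.** First-order delay in units of $K\log\gamma/I$, for $N=1$ and Gaussian noise.

| | $0<\kappa\le1/4$ | $1/4<\kappa<1/2$ |
|---|---|---|
| CUSUM under (1), lower bound | $1-\kappa$ | $1-\kappa$ |
| Minimax under (1) | $1-2\kappa$ | $1-2\kappa$ |
| Minimax for fixed schedules | $(1-\sqrt\kappa)^2$ | $1/2-\kappa$ |

The last row has the form of the offline detection boundary of [12]–[14]. For $\kappa\ge1/4$, the ability to react to the data doubles the delay.

The rule of Theorem 2 resembles systems already used in this application. Statistics built from filter normalisation factors appear in [19], [20], and a bank with individual thresholds performed best in [1]. Our bank ranges over switching rates, and it sums a bounded, centred version of $\Gamma_k$ without discounting. It needs $O(\log\gamma)$ filter updates per frame. We have not tested it on flight data.

## VII. Conclusion

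For bounded likelihood ratios, we determined the minimax occupation time of a signal with $K\le\sqrt\gamma$ episodes up to a constant per episode. For unbounded likelihood ratios of finite variance the leading term is the same, but our two bounds differ in the second term unless all moments are finite. A bank of HMM filters attains the leading term without knowledge of $K$ or of the switching law. We have not treated $K>\sqrt\gamma$, growing image sizes, or the fixed-schedule law for $N>1$.

## Appendix

### Proof of Lemma 1

(a) Let $J_m(\mu)$ be the divergence from background of $m$ frames of an episode whose first position has law $\mu$. Put $w_m(i)=J_m(e_i)$, where $e_i$ is the point mass at pixel $i$.

The difference $\langle\mu,w_m\rangle-J_m(\mu)$ is the mutual information between the first position and the frames. It therefore lies in $[0,\log N]$.

The chain rule gives
$$J_{n+m}(\mu)=J_n(\mu)+\mathbb EJ_m(\mu'),\tag{12}$$
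where $\mu'$ is the predicted law of position $n+1$. Also $c\le J_1(\mu)\le C$ for every $\mu$. Hence $J_m\ge cm$ and $0\le J_{m+1}-J_m\le C$.

Taking $n=1$ and $\mu=e_i$ in (12) shows that $w_m-A^{\mathsf T}w_m$ is bounded uniformly in $m$. By irreducibility, the kernel of $\mathrm{Id}-A^{\mathsf T}$ consists of the constant vectors. So the entries of $w_m$ differ by at most $C$, and $|J_m(\mu)-J_m(\nu)|\le C$ for all $m$ and $\mu$.

By (12), $J_m(\nu)$ is additive in $m$ up to a bounded error. Fekete's lemma now shows that $I$ exists, that $I\ge c$, and that $|J_m(\mu)-mI|\le C$.

Finally, if $\sigma\le T$, then
$$\mathbb E_k[\log\Lambda_{k,T}\mid\mathcal F_\sigma]=\log\Lambda_{k,\sigma}+J_{T-\sigma}(\mu'),$$
with $\mu'$ the predicted law at time $\sigma$. Taking expectations given $\mathcal F_k$ proves (a).

(b) Let $v^i\ge|v|/N$ be the largest entry of $v$. Condition on pixel $i$ and apply Jensen's inequality. The expectation is at least
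$$\mathbb E_\infty u(v^i(L-1))\ge\tfrac14(v^i)^2\,\mathbb E_\infty\min((L-1)^2,1)\ge c|v|^2.$$

(c) The conditional mean of $u(M_{j+1}/s)-u(M_j/s)$ equals that of $u\big(\langle v_j,L_{j+1}-\mathbf 1\rangle/(s+M_j)\big)$. By (b), this is at least $c|v_j|^2/(s+M_j)^2$. Sum over $j$ and use $0\le\mathbb E_\infty u(M_j/s)\le1/s$. ∎

### Proof of Theorem 3

Note that $\ell/I_2\le m^*\le\ell/I$, so $m^*\to\infty$. Fix $\eta\in(0,1/4)$.

**Lower bound.** The numerator in (11) is nondecreasing in $s$, and $I_s\to I$ as $s\downarrow1$. For large $\gamma$ we can therefore choose $s\in[1+(m^*)^{-1/2},2]$ at which the ratio is at least $(1-\eta)m^*$. Put
$$m=\lfloor(1-2\eta)m^*\rfloor,\qquad B=\lfloor\eta\gamma/(Km)\rfloor,\qquad T=KBm.$$
Then $B\to\infty$, because $\gamma/K\ge e^\ell$.

As in [17], every rule with $\mathbb E_\infty\tau\ge\gamma$ has a time $n$ with $\mathbb P_\infty(\tau>n)>0$ and
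$$\mathbb P_\infty(\tau\le n+T\mid\tau>n)\le T/\gamma\le\eta.$$
Otherwise, summing a geometric series over multiples of $T$ would give $\mathbb E_\infty\tau<\gamma$.

Divide $(n,n+T]$ into $K$ segments, each made of $B$ blocks of length $m$. Independently in each segment, make one uniformly chosen block anomalous. The likelihood ratio $\bar\Lambda$ of a segment is an average of $B$ independent copies of $\Lambda_{0,m}$.

The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum X_i|^s\le2\sum\mathbb E|X_i|^s$ for independent centred variables and $1\le s\le2$. It gives
$$\mathbb E_\infty(\sqrt{\bar\Lambda}-1)^2\le\mathbb E_\infty|\bar\Lambda-1|^s\le4B^{1-s}e^{m\Psi(s)}.$$
Squared Hellinger distance is subadditive over products. The squared total variation distance between the mixture and the background is therefore at most
$$4KB^{1-s}e^{m\Psi(s)}\le4\exp\big\{(s-1)\big[\log(2m/\eta)-\eta Im^*\big]\big\}\to0 .$$

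Given $\tau>n$, all $Km$ anomalous frames thus precede the alarm with probability at least $1-\eta-o(1)$. Some deterministic schedule in the mixture has delay at least $(1-\eta-o(1))Km$. Let $\eta\to0$.

**Upper bound.** It suffices to argue along subsequences. If $\log K/\log\gamma\to0$, then $m^*\sim I^{-1}\log\gamma$ and Theorem 1 applies. So assume $\log K\ge\epsilon\log\gamma$ for a fixed $\epsilon>0$. Put
$$m=\lceil(1+\eta)m^*\rceil,\qquad t=\gamma/K,\qquad G_j=\min(\Lambda_{j-m,j}/t,1),\qquad w=\mathbb E_0G_m .$$

We first show that $Kw\to\infty$. Let $s$ minimise $m\Psi(s)-(s-1)\log t$ over $[1,2]$. Let $\tilde{\mathbb E}$ denote expectation under the law with density $\Lambda_{0,m}^se^{-m\Psi(s)}$ with respect to $\mathbb P_\infty$. With $X=\log(\Lambda_{0,m}/t)$,
$$w=t^{1-s}e^{m\Psi(s)}\,\tilde{\mathbb E}\min\big(e^{(2-s)X},e^{(1-s)X}\big).$$

The mean $\tilde{\mathbb E}X$ is the derivative of the function being minimised. It is zero if $1<s<2$, nonnegative if $s=1$, and nonpositive if $s=2$. In each case the minimum in the display is at least $e^{-|X-\tilde{\mathbb E}X|}$. The variance of $X$ is $m\Psi''(s)\le Cm$, so Jensen's inequality gives
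$$\log(Kw)\ge m\Psi(s)-\big[(s-1)\log\gamma-s\log K\big]-C\sqrt m .$$

If $s-1\ge\epsilon/2$, the bracket is at most $m^*\Psi(s)$, so the first two terms total at least $\eta\epsilon Im^*/2$. If $s-1<\epsilon/2$, they total at least $(\epsilon/2)\log\gamma\ge\epsilon Im^*/2$. Thus $Kw\to\infty$.

For each residue class modulo $m$, keep a statistic that starts at zero. At times $j\ge m$ in that class, update it by
$$R\leftarrow(R+G_j-\mathbb E_\infty G_j)^+.$$
Raise the alarm when any statistic reaches $h=\sqrt{2Kw}$.

Within one class the windows are disjoint, and $\mathbb E_\infty G_j^2\le w/t$. Doob's inequality and a union bound give
$$\mathbb P_\infty(\tau\le n)\le\frac{nw}{th^2}=\frac n{2\gamma}.$$
Hence $\mathbb E_\infty\tau\ge\gamma$.

Now fix a deterministic schedule and a starting time $n$. The variable $L$ is stochastically larger under $f^1$ than under $f^0$. So every window lying after $n$ contributes an increment of nonnegative mean. A fully anomalous window contributes a mean of at least $w-1/t$, which exceeds $w/2$ for large $\gamma$ because $tw=e^\ell Kw\to\infty$.

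By optional stopping, each class has at most $2(h+1)/w$ fully anomalous windows up to the alarm, in conditional expectation. Apart from the first $m-1$ frames of each episode, every anomalous frame ends such a window. The delay is therefore at most
$$Km+\frac{2m(h+1)}w=Km\Big(1+\frac{2(\sqrt{2Kw}+1)}{Kw}\Big)=(1+o(1))Km .$$
Let $\eta\to0$. ∎
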